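# What a kernel sketch can certify: optimal tests and confidence balls for non-parametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Pilanci and Wainwright showed that a random sketch with about $d_n$ rows, where $d_n$ is the statistical dimension, guarantees the minimax squared error $\delta_n^2$ over a kernel ball. We determine how far this guarantee can be improved when it may depend on the data but must remain valid over the whole ball. For polynomially decaying eigenvalues, we find the optimal detection rate from $m$ products with the kernel matrix, up to constants. We also find the optimal confidence radius, up to logarithms and for all but very small $m$. The lower bounds cover every algorithm that makes few passes over the matrix. With $d_n$ products, the bound $\delta_n^2$ can be lowered by a factor $d_n^{1/4}$ at smooth functions, and by no more. For first-order Sobolev decay, $n^{2/9}$ products are necessary and sufficient to certify $\delta_n^2$ at smooth functions, whereas $d_n\asymp n^{1/3}$.

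## 1 Introduction

In non-parametric regression with fixed design, one observes
$$Y_i=f^*(x_i)+\sigma w_i,\qquad i=1,\dots,n,$$
with independent standard Gaussian $w_i$, and assumes that $f^*$ lies in the unit ball of a reproducing kernel Hilbert space. Kernel methods are statistically optimal for this problem, but they work with a dense $n\times n$ matrix $K$. Yang, Pilanci and Wainwright [1] showed that $m\asymp d_n$ products of $K$ with Gaussian vectors suffice to reach the minimax squared error $\delta_n^2$.

Their theorem supplies a confidence ball of fixed squared radius $C\delta_n^2$. If $f^*$ is smoother than assumed, both the error and the sketch can be smaller [2], but that guarantee depends on the extra smoothness being present. With unlimited computation, the data can certify a smaller radius without this assumption [3, 4]. We ask how much of this improvement survives sketching.

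The answer is governed partly by the detection problem of deciding whether $f^*=0$. Liu, Shang and Cheng [5] attained the classical detection rate with a sketch larger than $d_n$, but their results do not determine the optimal rate for smaller sketches. The table shows our detection rates for the eigenvalue decay of the first-order Sobolev kernel, for $m\le n^{2/5}$, between two known benchmarks.

| Available information | Smallest detectable $\lVert f^*\rVert_n^2$ | At $m=d_n$ |
|---|---|---|
| top $m$ eigen-coordinates | $m^{-2}$ | $n^{-2/3}$ |
| Gaussian sketch of [1] (Theorem 1) | $n^{-1/3}m^{-7/6}$ | $n^{-13/18}$ |
| any $m$ products, $O(1)$ passes (Theorem 2) | $n^{-1/2}m^{-3/4}$ | $n^{-3/4}$ |
| everything | $n^{-4/5}$ | $n^{-4/5}$ |

For confidence balls there is a second obstruction, which does not shrink with the noise in the retained coordinates. Theorem 3 identifies it and gives a procedure that meets both limits.

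Section 2 formulates the problem. Section 3 states the results and compares them with earlier work. Section 4 contains the main proofs, Section 5 discusses what remains open, and the appendix proves three technical lemmas.

## 2 Problem formulation and background

### 2.1 Kernel classes and smoothness

Let $K$ be the kernel matrix, divided by $n$ as in [1]. Dividing the responses and function values by $\sqrt n$ gives
$$y=\theta+\nu w,\qquad \nu=\sigma/\sqrt n,\qquad w\sim N(0,I_n).$$
The empirical norm becomes the Euclidean norm $\|\cdot\|$. For matrices, $\|\cdot\|$ is the operator norm. For $s\ge1/2$, let
$$\Theta_s=\{K^su:\|u\|\le1\}.$$
The Hilbert unit ball corresponds to $\Theta_{1/2}$, and larger $s$ means more smoothness.

Fix $\beta>1$ and $c_0\ge2^\beta+1$. Let $\mathcal K$ be the class of symmetric matrices whose ordered eigenvalues satisfy
$$c_0^{-1}j^{-\beta}\le\mu_j\le c_0j^{-\beta},\qquad 1\le j\le n.$$
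Up to constants, the statistical dimension and squared critical radius of [1], and the minimax rate over $\Theta_s$, are
$$d_n=\nu^{-2/(\beta+1)},\qquad \delta_n^2=d_n^{-\beta},\qquad \delta_{n,s}^2=\nu^{4s\beta/(2s\beta+1)}.$$

**Example (First-order Sobolev space).** The kernel $\min\{u,v\}$ on the design $x_i=i/n$ has $\mu_j=\big(2n\sin\frac{(2j-1)\pi}{4n+2}\big)^{-2}$. Thus $\beta=2$, $d_n\asymp n^{1/3}$ and $\delta_n^2\asymp n^{-2/3}$.

### 2.2 Sketches and general procedures

Given a sketch matrix $S\in\mathbb R^{m\times n}$, the estimator of [1] sees the kernel through $SK$ and the responses through $SKy$.

More generally, an *$(m,r)$-procedure* knows $y,\sigma,\beta,c_0$ and may randomize. In each of $r$ passes it chooses a batch of vectors, using everything seen so far, and receives their products with $K$. It requests at most $m$ products in total, and its other computation is unrestricted. This covers Gaussian and Hadamard sketches, column sampling, power iterations and preconditioned Krylov methods.

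### 2.3 Tests and confidence balls

A test *detects at level $\varepsilon$* if it accepts with probability at least $4/5$ when $\theta=0$, and rejects with probability at least $4/5$ whenever $\theta\in\Theta_{1/2}$ and $\|\theta\|^2\ge\varepsilon$.

A procedure with output $(\hat\theta,\hat\rho)$ is *honest* if
$$\mathbb P[\|\hat\theta-\theta\|\le\hat\rho]\ge0.9\qquad\text{for all }K\in\mathcal K,\ \theta\in\Theta_{1/2}.$$
Its size at smoothness $s$ is $\mathcal R_s=\sup_{K\in\mathcal K}\sup_{\theta\in\Theta_s}\mathbb E\hat\rho^2$.

Put $m_*=\nu^{-4/(2\beta+1)}$. Without computational limits, the optimal detection level is $m_*^{-\beta}$ [6] and the optimal size is $\delta_{n,s}^2+m_*^{-\beta}$ [3, 4].

Constants, including those hidden in $\lesssim$, depend only on $\beta,c_0,\sigma$ and the smoothness parameters. We assume that $n$ and $m$ exceed constants of this kind.

## 3 Main results and their consequences

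With $\bar m=\min\{m,m_*\}$, define
$$\varepsilon_{\rm gau}(m)=\big(\nu^2\bar m^{1/2-2\beta}\big)^{1/3},\qquad \varepsilon_{\rm opt}(m)=\big(\nu^2\bar m^{1/2-\beta}\big)^{1/2}.$$
Both are weighted geometric means of $\nu^2\sqrt{\bar m}$ and $\bar m^{-\beta}$. Hence
$$\nu^2\sqrt{\bar m}\le\varepsilon_{\rm opt}(m)\le\varepsilon_{\rm gau}(m)\le\bar m^{-\beta},\tag{1}$$
with equality throughout when $m\ge m_*$.

### 3.1 Detection

The eigenvector sketch, which is ideal for estimation, cannot see a signal of squared norm $\mu_{m+1}$ along the next eigenvector. A Gaussian sketch does polynomially better.

**Theorem 1 (Sketched responses).** *Fix $K\in\mathcal K$ and let $S\in\mathbb R^{m\times n}$ be standard Gaussian.*

*(a) A test based on $(SK,SKy)$ detects at level $C\varepsilon_{\rm gau}(m)$.*

*(b) No test based on $(K,S,SKy)$ detects at level $c\,\varepsilon_{\rm gau}(m)$. If $S$ has any other distribution that does not depend on $K$ or $y$, the same holds for some matrix with the eigenvalues of $K$.*

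Using $y$ itself as a row of the sketch improves the exponent again. A bounded number of additional passes brings no further gain.

**Theorem 2 (Arbitrary procedures).**

*(a) There is an $(m,1)$-procedure that detects at level $C\varepsilon_{\rm opt}(m)$ for all $K\in\mathcal K$.*

*(b) For $r\le n^{1/12}$, no $(m,r)$-procedure detects at level $c\,r^{-\beta-1}\varepsilon_{\rm opt}(m)$ for all $K\in\mathcal K$.*

### 3.2 Confidence balls

**Theorem 3 (Optimal radius).**

*(a) For each integer $a\ge1$, there is an honest $(m,a+1)$-procedure such that, simultaneously for all $s\in[1/2,a]$,*
$$\mathcal R_s\lesssim\delta_{n,s}^2+\varepsilon_{\rm opt}(m)+m^{-\beta(s+1/2)}.$$

*(b) Let $s\ge1/2$ and $r\le n^{1/12}$. Every honest $(m,r)$-procedure satisfies*
$$\mathcal R_s\gtrsim\delta_{n,s}^2+\frac{\varepsilon_{\rm opt}(m)}{r^{\beta+1}}+\frac{\min\{\nu,\ m^{-\beta(s+1/2)}\}}{(r\log n)^{(4\beta+3)(s+1/2)}}.$$

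For fixed $r$, the bounds match up to logarithms in the last term whenever $m^{-\beta(s+1/2)}\le\nu$. The exponents are unchanged for $r=n^{o(1)}$.

The last term exceeds the approximation error $m^{-2s\beta}$ of the sketch whenever $s>1/2$. For instance, take $\beta=2$, $s=3/4$ and $m=n^{1/4}$. The sketch then estimates at the minimax rate $n^{-3/4}$, and unlimited computation would certify that rate. With $m$ products one can certify only $n^{-5/8}$, up to logarithms.

**Corollary 1 (Limits on improving the guarantee of [1]).** *Fix $s\ge1/2$ and $r\ge\lceil s\rceil+1$.*

*(a) For $m\asymp d_n$, the optimal size is $\mathcal R_s\asymp\delta_{n,s}^2+\delta_n^2d_n^{-1/4}$.*

*(b) The number of products needed for $\mathcal R_s\lesssim\delta_n^2$ is*
$$\max\big\{d_n^{2/(2s+1)},\ d_n^{(2\beta-2)/(2\beta-1)}\big\}.$$
*This holds up to logarithms in general, and up to constants when $s\ge\beta/(2\beta-2)$.*

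Both parts follow by substitution in Theorem 3. Part (a) uses $d_n^{-\beta(s+1/2)}\le\delta_{n,s}^2$, which reduces to $(2s-1)(2s\beta-1)\ge0$. For $\beta=2$ and $s\ge1$, the two answers are $n^{-3/4}$ and $n^{2/9}$.

**Proof intuition.** A signal of squared norm $\varepsilon$ can sit at an eigenvalue of order $\varepsilon$. It then raises $y^TKy$ by about $\varepsilon^2$. After $m$ directions are removed, this quadratic form has noise of order $\nu^2m^{1/2-\beta}$, and a member of $\Theta_s$ can still contribute $m^{-\beta(2s+1)}$ to it. Equating these two quantities with $\varepsilon^2$ gives the two computational terms. The lower bounds show that no other statistic does substantially better.

### 3.3 Comparison with earlier work

The closest work is [5], which treats random design. For $m\le m_*$, its test is guaranteed to detect at level $m^{-\beta}$. Its sharpness theorem shows that this particular test, with one particular sketch, misses the classical rate when $m=o(m_*)$. Theorems 1 and 2 improve the rate polynomially below $m_*$. They also show that order $m_*$ products are necessary for the classical rate, for every test and every sketch.

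Blanchard, Hoffmann and Reiß [7] prove lower bounds for stopping rules that see the leading eigen-coordinates and the residual norm. Residuals weighted by the operator appear in the stopping rules of Blanchard and Mathé [8] and Stankewitz [9]. Our upper bound in Theorem 3 combines that statistic with risk-estimate confidence balls [3, 4, 10] and the randomized range finder [11].

Our lower bounds begin with the block Krylov reduction of Chewi et al. [12] and, like theirs, use moment matching; see also [13]. Those arguments need matrices whose dimension is a high power of the number of queries. Eigenvalue decay limits the multiplicities available here, so sharp exponents require multiplicities nearly linear in $m$. Lemmas 4 and 5 work in that regime.

## 4 Proofs

### 4.1 Upper bounds

Let $q\asymp\bar m$ be a power of two, small enough to respect the budget, and let $G\in\mathbb R^{n\times q}$ be standard Gaussian. In Theorem 1, $G^T$ consists of the first $q$ rows of $S$. Write $P^{(a)}$ for the projection onto the range of $K^aG$. Split $\theta=\theta_1+\theta_2$, where $\theta_1$ is its component on the top $q/4$ eigenvectors.

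**Lemma 1.** *Fix $a\ge1/2$ and $\theta$. For any multiple $q$ of four with $5q\le n$, the following hold with probability at least $1-Ce^{-cq}$.*

*(i) $\|(I-P^{(a)})K^t\|\lesssim q^{-t\beta}$ for $0\le t\le a$.*

*(ii) $\|P^{(1)}\theta\|\ge c\|\theta_1\|-\|\theta_2\|$ and $\|P^{(1)}\theta\|\gtrsim q^\beta\|K\theta_2\|$.*

*(iii) $\|(I-P^{(1/2)})K^{1/2}\theta\|\gtrsim\|K^{1/2}\theta_2\|$.*

The proof is in Appendix A.1. The norms in (i) are bounded by a constant, so (i) also holds for each fixed moment.

We use two residual matrices,
$$R_0=K^{1/2}(I-P^{(1/2)})K^{1/2},\qquad R_a=(I-P^{(a)})K(I-P^{(a)}).$$
The $j$th eigenvalue of either is at most $\mu_j$, and on the event in (i) it is also $O(q^{-\beta})$. Hence both satisfy
$$\mathbb E\|R\|_F\lesssim q^{1/2-\beta}.\tag{2}$$
Draw an independent $w'\sim N(0,I_n)$ and set $T(R)=y^TRy-\nu^2w'^TRw'$.

**Lemma 2.** *For fixed $R\succeq0$ and $X=\theta^TR\theta$, we have $|T(R)-X|\le X/2+\zeta$, where $\zeta\ge0$ and $\mathbb E\zeta\le4\nu^2\|R\|_F$.*

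*Proof.* Take $\zeta=2\nu^2(\theta^TRw)^2/X+\nu^2|w^TRw-w'^TRw'|$, with $0/0=0$. The two terms have means at most $2\nu^2\|R\|$ and $2\nu^2\|R\|_F$. ∎

By (2), $\mathbb E\zeta\lesssim\varepsilon_{\rm opt}^2$ for both residual matrices.

**Proof of Theorems 1(a) and 2(a).** The first test rejects when $\|P^{(1)}y\|^2>\nu^2(q+A\sqrt q)$. By Chebyshev's inequality, its type I error is small for a large constant $A$. Its power is close to one once $\|P^{(1)}\theta\|^2/(\nu^2\sqrt q)$ is large.

The second test rejects when the first does or when $T(R_0)>A\varepsilon_{\rm opt}^2$. Since
$$R_0=K-KG(G^TKG)^{-1}G^TK,$$
it needs only the single pass $K[G,y,w']$. Lemma 2 and Markov's inequality bound its type I error.

Let $\theta\in\Theta_{1/2}$. If $\|\theta_2\|\le c'\|\theta\|$ for a small constant $c'$, Lemma 1(ii) gives $\|P^{(1)}\theta\|\gtrsim\|\theta\|$. By (1), both tests then succeed at their stated levels.

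Otherwise, Hölder's inequality gives $\|K\theta_2\|\ge\|\theta_2\|^3$ and $\|K^{1/2}\theta_2\|\ge\|\theta_2\|^2$. Lemma 1 yields
$$\|P^{(1)}\theta\|^2\gtrsim q^{2\beta}\|\theta\|^6,\qquad\theta^TR_0\theta\gtrsim\|\theta\|^4.$$
The first bound is a large multiple of $\nu^2\sqrt q$ when $\|\theta\|^2\ge C\varepsilon_{\rm gau}$. The second is a large multiple of $\varepsilon_{\rm opt}^2$ when $\|\theta\|^2\ge C\varepsilon_{\rm opt}$, and Lemma 2 applies. ∎

**Proof of Theorem 3(a).** For $k\in\{4,8,\dots,q\}$, let $P_k$ project onto the span of the first $k$ columns of $K^aG$, and put $P=P_q$. Let $\hat k$ minimize
$$B_k=\|(P-P_k)y\|^2-\nu^2(q-3k).$$
Output
$$\hat\theta=P_{\hat k}y,\qquad\hat\rho^2=2(B_{\hat k})_++\sqrt{2T(R_a)_+}+A\varepsilon_{\rm opt}.$$
This takes $aq+2$ products in $a+1$ passes. For $a=1$, the center is the estimator of [1] with a Gaussian sketch and zero penalty.

*Error within the sketch.* Condition on $G$, and let $b_k=\|(P-P_k)\theta\|^2$ and $\chi_k=\|P_kw\|^2$. For standard Gaussian variables $g_k$,
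$$B_k=b_k+2\nu\sqrt{b_k}\,g_k+\nu^2(\chi_q-q)+\nu^2(3k-\chi_k).$$
Define
$$\Xi=|\chi_q-q|+\sum_k\{g_k^2+(\chi_k-2k)_+\}.$$
There are at most $\log_2q$ summands, each with bounded mean, so $\mathbb E\Xi\lesssim\sqrt q$. Since $\|P_ky-P\theta\|^2=b_k+\nu^2\chi_k$, every $k$ satisfies
$$\tfrac12\|P_ky-P\theta\|^2-2\nu^2\Xi\ \le\ B_k\ \le\ 2b_k+3\nu^2k+2\nu^2\Xi.\tag{3}$$

*Error outside the sketch.* Let $e=(I-P)\theta$ and $X=e^TKe=\theta^TR_a\theta$. If $\theta=K^{1/2}u$ with $\|u\|\le1$, then
$$\|e\|^2=\langle K^{1/2}e,u\rangle\le\sqrt X\le\sqrt{2T(R_a)_+}+\sqrt{2\zeta}.$$
With (3), this shows that the ball covers $\theta$ whenever $4\nu^2\Xi+\sqrt{2\zeta}\le A\varepsilon_{\rm opt}$. The left side has mean $O(\varepsilon_{\rm opt})$, so the procedure is honest for large $A$.

*Size.* For $\theta\in\Theta_s$, Lemma 1(i) gives $\mathbb Eb_k\lesssim k^{-2s\beta}$ and
$$\mathbb EX\le\mathbb E\big[\|R_a\|\|e\|^2\big]\lesssim q^{-\beta(2s+1)}.$$
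By (3) and Lemma 2,
$$\mathbb E\hat\rho^2\lesssim\min_k\{k^{-2s\beta}+\nu^2k\}+q^{-\beta(s+1/2)}+\varepsilon_{\rm opt}.$$
The minimum is $O(\delta_{n,s}^2+q^{-2s\beta})$, and $2s\ge s+1/2$. If $m>m_*$, the powers of $q$ are $O(\varepsilon_{\rm opt})$. The claim follows. ∎

### 4.2 Proof of Theorem 1(b)

Work in the eigenbasis of $K$. For a small constant $c_1$, set
$$\varepsilon=c_1\varepsilon_{\rm gau}(m),\qquad N=\lfloor(c_0\varepsilon)^{-1/\beta}/2\rfloor,\qquad\mathcal I=\{N+1,\dots,2N\}.$$
Then $\bar m\le N\le n/2$ and $\varepsilon\le\mu_{2N}\le\mu_N\lesssim\varepsilon$. Give $\theta$ independent entries $\pm\sqrt{\varepsilon/N}$ on $\mathcal I$ and zeros elsewhere. Thus $\theta\in\Theta_{1/2}$ and $\|\theta\|^2=\varepsilon$.

Given $G=S^T$, the data are equivalent to $Py$, where $P$ projects onto the range of $KG$. Let $M=\varepsilon P_{\mathcal{II}}/(N\nu^2)$, and let $\theta'$ be an independent copy of $\theta$. The divergence of the mixture from the null satisfies
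$$1+\chi^2=\mathbb E\exp(\theta^TP\theta'/\nu^2)\le\det(I-M^2)^{-1/2}\le(1-\|M\|_F^2)^{-1/2}$$
when $\|M\|_F<1$. The first inequality replaces both sign vectors by Gaussian vectors. It therefore suffices to make $\|M\|_F$ small.

If $m\le m_*$, the Gaussian bounds (10) of Appendix A.1 give, with probability $1-Ce^{-cm}$,
$$\|P_{\mathcal{II}}\|\le\frac{\mu_N^2\|G_{\mathcal I}\|^2}{\mu_{4m}^2\,\sigma_{\min}(G_{\{1,\dots,4m\}})^2}\lesssim\varepsilon^2Nm^{2\beta-1},$$
where subscripts on $G$ select rows. The rank is at most $m$, so $\|M\|_F\lesssim\varepsilon^3m^{2\beta-1/2}/\nu^2=c_1^3$.

If $m>m_*$, then $\|M\|_F\le\varepsilon/(\nu^2\sqrt N)\lesssim c_1$. This holds even for $P=I$, so it also proves Theorem 2(b) for $m>m_*$.

For any other sketch distribution, enlarge $S$ to rank $m$ if necessary and conjugate $K$ by a Haar orthogonal matrix $U$. The row space of $SU$ is uniformly distributed, as for a Gaussian sketch. The total variation distance is therefore small on average over $U$, and hence for some $U$. ∎

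### 4.3 Reduction to Wishart matrices

From now on, $m\le m_*$. Put $p=m+1$ and $L=2r$. Let $D$ be diagonal, let $y_0=\theta+\nu w$, and let $U$ be an independent Haar orthogonal matrix. We run the procedure on $K=UDU^T$ and $y=Uy_0$, an instance with signal $U\theta$.

Let $Z=[y_0/\nu,g_1,\dots,g_m]$, with independent $g_i\sim N(0,I_n)$. The next lemma is the reduction of [12], with passes counted separately from products.

**Lemma 3.** *The output of an $(m,r)$-procedure can be simulated from $(Z^TD^iZ)_{0\le i\le L}$, by a randomized rule that depends only on the procedure.*

*Proof.* We reveal $U$ gradually. If $U$ is known on a subspace $V$, then conditionally it maps $V^\perp$ onto $(UV)^\perp$ by a Haar isometry. Each of the following steps enlarges $V$ and preserves this property.

1. To find $Ux$, map the component of $x$ in $V$ by the known rule. Send the remaining component to a uniform vector of the same length in $(UV)^\perp$.
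2. To find $U^Tv$, do the same in reverse. Obtain the uniform direction by projecting the next unused $g_i$ onto $V^\perp$.

Begin with step 1 for $y_0$. In each pass, apply step 2 to all queries $v$, and then step 1 to the vectors $DU^Tv$. This produces answers with the correct joint law.

By induction, after pass $i$ the space $V$ lies in the column span of $Z,DZ,\dots,D^iZ$. Store vectors by their coefficients in this spanning set. Both steps then use only inner products, which are determined by the given matrices. ∎

**Interpolation nodes.** For $\Lambda>0$, choose $x_0<\dots<x_L$ in $[0,\Lambda]$ to maximize the Vandermonde determinant. Necessarily $x_0=0$. The Lagrange polynomials $\phi_b$ sum to one and are ratios of Vandermonde determinants, so $|\phi_b|\le1$ on $[0,\Lambda]$. Markov's polynomial inequality gives $|\phi_b'|\le2L^2/\Lambda$ there. Consequently, for $b\ge1$,
$$|\phi_b(t)|\le2L^2t/\Lambda\quad(0\le t\le\Lambda),\qquad x_b\ge\Lambda/(2L^2).\tag{4}$$

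**The spectrum.** Given an integer $k$, set $\Lambda=(2Lk)^{-\beta}$ and $D=n^{-\beta}I+D'$. The diagonal of $D'$ consists of:

- each of $x_0,\dots,x_L$, repeated $k$ times;
- at most $k$ *probe* values $\tau_j\in(0,\Lambda]$;
- the values $j^{-\beta}$ for $j\le n/2$;
- $n_0$ further zeros.

Our choices of $k$ satisfy $Lk=o(n)$, because $r\le n^{1/12}$, $m\le m_*$ and $\beta>1$. Hence $n_0\ge n/4$. At most $2t^{-1/\beta}$ entries of $D'$ are at least $t$, so
$$(2j)^{-\beta}\le\mu_j(D)\le(2^\beta+1)j^{-\beta}$$
and $K\in\mathcal K$.

The signal will be supported on the probes. The matrices in Lemma 3 are fixed linear combinations of the matrices $Z^T\phi_b(D')Z$. The third group of coordinates adds an independent term whose law does not involve $\theta$. It therefore suffices to compare the joint laws of
$$Y_b=H_b+\sum_j\phi_b(\tau_j)z_jz_j^T+\mathbf 1\{b=0\}H_*,\qquad z_j=\gamma_j+\frac{\theta_j}{\nu}e_1,\tag{5}$$
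for $0\le b\le L$. Here the $\gamma_j$ are $N(0,I_p)$, the $H_b$ are standard $p\times p$ Wishart matrices with $k$ degrees of freedom, and $H_*$ is Wishart with $n_0$ degrees of freedom. All are independent. Let $\Gamma$ have rows $\gamma_j^T$.

**Lemma 4.** *If $H$ is a standard $p\times p$ Wishart matrix with $k\ge\max\{4p,12\}$ degrees of freedom and $A$ is a fixed symmetric matrix, then $\mathrm{TV}(H,H+A)\le\|A\|_F/\sqrt k$.*

The proof is in Appendix A.2.

### 4.4 Proof of Theorem 2(b)

Set $k=4p$ and $\varepsilon=c_1r^{-\beta-1}\varepsilon_{\rm opt}(m)$. Place $k$ probes at $3\varepsilon$, which is at most $\Lambda$ for small $c_1$ by (1).

Under the alternative, let $\theta\sim N(0,2\varepsilon I_k/k)$ on the probes. With probability at least $1-8/k\ge0.9$, we have $\varepsilon\le\|\theta\|^2\le3\varepsilon$, and hence $\theta\in\Theta_{1/2}$.

Under this prior, the matrix with rows $z_j^T$ has the law of $\Gamma V$, where
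$$V=\mathrm{diag}(\sqrt{1+\eta},1,\dots,1),\qquad\eta=\frac{2\varepsilon}{k\nu^2}.$$
Thus $Y_b$ is shifted from its null value by $\phi_b(3\varepsilon)A$, where $A=V\Gamma^T\Gamma V-\Gamma^T\Gamma$. Only the first row and column of $A$ are nonzero, and
$$\mathbb E\|A\|_F\le\eta k+\eta\sqrt{kp/2}\le4\varepsilon/\nu^2.$$

Condition on $\Gamma$ and $H_0$, and apply Lemma 4 to $H_*,H_1,\dots,H_L$. By (4), the total variation distance is at most
$$\frac{4\varepsilon}{\nu^2}\Big(\frac1{\sqrt{n_0}}+\frac{6L^3\varepsilon}{\Lambda\sqrt k}\Big)\lesssim\frac\varepsilon\nu+\frac{r^{\beta+3}m^{\beta-1/2}\varepsilon^2}{\nu^2}\lesssim c_1.$$
Detection at level $\varepsilon$ would require a distance of at least $0.9\cdot0.8-0.2$, which is impossible for small $c_1$. ∎

### 4.5 Proof of Theorem 3(b)

We bound $\mathcal R_s$ below by each of the three terms.

**The first term.** This argument is classical. Take $N\asymp\nu^{-2/(2s\beta+1)}$, and let $\theta\sim N(0,c\nu^2I_N)$ on eigen-coordinates $N+1,\dots,2N$. For small $c$, we have $\theta\in\Theta_s\cap\Theta_{1/2}$ with probability tending to one. The posterior is Gaussian, so Anderson's inequality shows that any center has squared error $\gtrsim\nu^2N$ with probability tending to one. Honesty gives $\mathcal R_s\gtrsim\nu^2N\asymp\delta_{n,s}^2$.

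**The second term.** Reject $\theta=0$ when $\|\hat\theta\|+\hat\rho>2\sqrt{10\mathcal R_s}$. By honesty and Markov's inequality, this test detects at level $41\mathcal R_s$. Now apply Theorem 2(b).

**The third term.** For $m>m_*$, it is dominated by the second term. Increasing the budget if necessary, we may also assume $m^{-\beta(s+1/2)}\le\nu$. Set
$$i_0=\lceil\log_2n\rceil,\qquad J=2Li_0,\qquad k=J^3p,\qquad\varepsilon=\Big(\frac{\Lambda}{64J^3}\Big)^{s+1/2}.$$
Since $\Lambda\gtrsim(J^4m)^{-\beta}$, it suffices to prove $\mathcal R_s\gtrsim\varepsilon$.

*Step 1: two signals with matching moments.* Let $0,\tau_1,\dots,\tau_J$ be the nodes of Section 4.3 for degree $J$, with Lagrange polynomials $\psi_j$. The probes are $\tau_1,\dots,\tau_J$ and $\tau_0=2\varepsilon$. Define nonnegative vectors by $\theta^{(0)}_0=0$, $\theta^{(1)}_0=\sqrt\varepsilon$, and
$$(\theta_j^{(0)})^2=\varepsilon\,\psi_j(\tau_0)_+,\qquad(\theta_j^{(1)})^2=\varepsilon\,\psi_j(\tau_0)_-\qquad(1\le j\le J).$$
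Lagrange interpolation shows that
$$\sum_{j=0}^J(\theta_j^{(0)})^2F(\tau_j)=\sum_{j=0}^J(\theta_j^{(1)})^2F(\tau_j)\tag{6}$$
for every polynomial $F$ of degree at most $J$ with $F(0)=0$.

By (4) for degree $J$, both vectors satisfy
$$\sum_{j\ge1}\theta_j^2\le\frac{4J^3\varepsilon^2}{\Lambda}\le\frac\varepsilon{16},\qquad\sum_{j\ge1}\frac{\theta_j^2}{\tau_j^{2s}}\le\frac{4J^3\varepsilon^2}\Lambda\Big(\frac{2J^2}\Lambda\Big)^{2s}\le\frac1{16}.$$
As $\tau_j\le1$, it follows that $\theta^{(0)}\in\Theta_s\cap\Theta_{1/2}$ and $\|\theta^{(0)}\|\le\sqrt\varepsilon/4$. Likewise, $\theta^{(1)}\in\Theta_{1/2}$ and $\|\theta^{(1)}\|\ge\sqrt\varepsilon$.

*Step 2: isolating the linear statistics.* Define
$$W_b=H_b+\sum_j\phi_b(\tau_j)\gamma_j\gamma_j^T,\qquad\ell_b=\sum_j\phi_b(\tau_j)\theta_j\gamma_j,\qquad\omega_b=\sum_j\phi_b(\tau_j)\theta_j^2.$$
Then (5) reads
$$Y_b=W_b+\nu^{-1}(\ell_be_1^T+e_1\ell_b^T)+\nu^{-2}\omega_be_1e_1^T+\mathbf 1\{b=0\}H_*.$$
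For $b\ge1$, (6) shows that $\omega_b$ is the same for both signals.

Apply Lemma 4 to $H_*$. Deleting the terms in $\ell_0$ and $\omega_0$ changes the joint law by $O(\sqrt{\varepsilon p}+\varepsilon/\nu)$. This is $o(1)$, because $\varepsilon\le J^{-3}\min\{1/m,\nu\}$.

It remains to compare the laws of $(W,\ell)$, where $W=(W_0,\dots,W_L)$ and $\ell=(\ell_1,\dots,\ell_L)$. The law of $W$ does not depend on the signal. The difficulty is that $W$ carries information about $\Gamma$.

*Step 3: the law of $\Gamma$ given $W$.* Put $\kappa=k-p-1$ and $z=p/\kappa$. Let $\mathcal A$ be the event that $\|\kappa W_b^{-1}-I\|\le1/(8L)$ for all $b$. On $\mathcal A$, define the matrix polynomial
$$Q(t)=\sum_{b=0}^L\phi_b(t)\big(1+z\phi_b(t)\big)\,\kappa W_b^{-1}.$$
It has degree at most $2L$. Since $\sum_b\phi_b=1$ and $z\le2J^{-3}$,
$$\|Q(t)-I\|\le(L+1)\Big(\frac1{8L}+2z\Big)\le\frac12\qquad(0\le t\le\Lambda).\tag{7}$$

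**Lemma 5.** *Let $\pi_W$ be the conditional law of $\Gamma$ given $W$. On $\mathcal A$, let $N_W$ be the law with independent rows $N(0,Q(\tau_j)^{-1})$. Then $\mathbb P[\mathcal A]\to1$ and $\mathbb E[\mathbf 1_{\mathcal A}\mathrm{KL}(\pi_W\|N_W)]\lesssim1/J$.*

The proof is in Appendix A.3. By Pinsker's inequality, we may restrict to $\mathcal A$ and replace $\pi_W$ by $N_W$, at a cost of $o(1)$ in total variation.

*Step 4: comparing two Gaussians.* Under $N_W$, the vector $\ell$ is centered Gaussian. For $u=(u_1,\dots,u_L)\in\mathbb R^{Lp}$, put $v(t)=\sum_{b\ge1}\phi_b(t)u_b$, so that $v(0)=0$. Then
$$\mathrm{Var}\langle u,\ell\rangle=\sum_j\theta_j^2\,v(\tau_j)^TQ(\tau_j)^{-1}v(\tau_j).\tag{8}$$
By (6), the quantity $V_u=\sum_j\theta_j^2\|v(\tau_j)\|^2$ is the same for both signals. By (7), each variance is at least $2V_u/3$, and
$$\Big\|Q(t)^{-1}-\sum_{0\le i<i_0}(I-Q(t))^i\Big\|\le\frac2n.\tag{9}$$

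Substituting the truncated series in (8) gives a polynomial in $\tau_j$ that has degree at most $2Li_0=J$ and vanishes at zero. By (6) and (9), the two variances differ by at most $4V_u/n$.

The two covariance matrices therefore have the same range, and their relative eigenvalues lie within $6/n$ of one. The divergence between the two Gaussians is $O(Lp/n^2)=o(1)$. By Lemma 3, the outputs under the two signals are within $o(1)$ in total variation.

*Step 5: conclusion.* Consider the event $\{\|\hat\theta\|+\hat\rho<\sqrt\varepsilon\}$. By honesty it has probability at most $0.1$ under $\theta^{(1)}$, and hence at most $0.2$ under $\theta^{(0)}$.

Under $\theta^{(0)}$, this event occurs whenever the ball covers the signal and $\hat\rho\le\sqrt\varepsilon/4$. Thus $\hat\rho>\sqrt\varepsilon/4$ with probability at least $0.7$. This gives $\mathbb E\hat\rho^2\ge\varepsilon/25$ on average over $U$, and so for some $U$. ∎

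## 5 Discussion

A sketch of the statistical dimension is rate-optimal for estimation, but it loses a polynomial factor for tests and confidence balls. No choice of rows and no bounded amount of adaptivity removes this loss. It can nevertheless certify polynomially more than the a priori bound of [1].

Theorem 1 holds for each individual kernel. The lower bounds of Theorems 2 and 3 are worst-case over a class of kernels, and remain valid if the eigenvalues are known. They do not apply to algorithms that read individual entries or exploit a formula for the kernel. We have not determined the sharp dependence on $r$ when it grows polynomially, nor whether the logarithmic gap in Theorem 3 can be closed.

## A Technical proofs

### A.1 Proof of Lemma 1

For a standard Gaussian $N\times q$ matrix $G$ with $N\ge q$, and a fixed matrix $A$, each of the bounds
$$\sigma_{\min}(G)\ge\sqrt N-\sqrt q-t,\qquad\|AG\|\le\|A\|_F+(\sqrt q+t)\|A\|\tag{10}$$
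fails with probability at most $e^{-t^2/2}$ [11, 14].

In the eigenbasis, split $K=\mathrm{diag}(D_1,D_2)$ and split $G$ into blocks $G_1,G_2$ after row $q/4$. By (10), with probability $1-Ce^{-cq}$,
$$\|G_1^+\|\lesssim q^{-1/2},\qquad\|D_2^tG_2\|\lesssim q^{1/2-t\beta}\quad\text{for }t\in\{1/2,1,a\}.$$

(i) For a unit vector $u$, take $x=G_1^+u_1$. Then $K^a(u-Gx)=(0,D_2^au_2-D_2^aG_2x)$ has norm $O(q^{-a\beta})$. This is the case $t=a$. For $t<a$, apply $\|K^tv\|\le\|K^av\|^{t/a}$ to unit vectors $v$ in the range of $I-P^{(a)}$.

(ii) For $x=G_1^+D_1^{-1}\theta_1$, the vector $KGx$ has first block $\theta_1$ and norm $O(\|\theta_1\|)$. Thus $\|P^{(1)}\theta_1\|\gtrsim\|\theta_1\|$, which gives the first claim.

Next, let $x$ be the projection of $G_2^TD_2\theta_2$ onto $\ker G_1$. This kernel has dimension $3q/4$ and is independent of $G_2$. Hence $\|x\|\gtrsim\sqrt q\|D_2\theta_2\|$ with probability $1-e^{-cq}$. The second claim follows from $\langle\theta,KGx\rangle=\|x\|^2$ and $\|KGx\|\lesssim q^{1/2-\beta}\|x\|$.

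(iii) Put $A=D_2^{1/2}$ and $v=A\theta_2$. The left side is at least $\varrho=\min_x\|v-AG_2x\|$. Let $\Pi$ project onto $v^\perp$. Interlacing gives $\sigma_{4q}(\Pi A)\ge\sigma_{4q+1}(A)\gtrsim q^{-\beta/2}$. By (10), the minimizer satisfies
$$\varrho\ge\|\Pi AG_2x\|\gtrsim q^{(1-\beta)/2}\|x\|\gtrsim\|AG_2x\|.$$
Therefore $\|v\|\le\varrho+\|AG_2x\|\lesssim\varrho$. ∎

### A.2 Proof of Lemma 4

With $\kappa=k-p-1$, the Wishart density is $h(H)\propto\det(H)^{\kappa/2}e^{-\operatorname{tr}H/2}\mathbf 1\{H\succ0\}$. It is continuously differentiable on the symmetric matrices. Integrating along the shift gives
$$\mathrm{TV}(H,H+A)\le\tfrac12\int|\partial_Ah|=\tfrac14\mathbb E\big|\operatorname{tr}\big(A(\kappa H^{-1}-I)\big)\big|.$$
By the inverse Wishart moment formulas [15], this trace has mean zero and variance
$$\frac{2(\operatorname{tr}A)^2+2\kappa\|A\|_F^2}{(\kappa+1)(\kappa-2)}\le\frac{16\|A\|_F^2}{3k}.$$
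The Cauchy–Schwarz inequality completes the proof. ∎

### A.3 Proof of Lemma 5

Apply (10) with $t=J^{1/4}\sqrt p$ to the Gaussian factors of the $H_b$. Also, $\|\Gamma\|_F^2\le J^{3/2}p$ with probability tending to one. Together these give $\max_b\|W_b/\kappa-I\|\lesssim J^{-5/4}$ with probability tending to one. Since $L\le J$, we obtain $\mathbb P[\mathcal A]\to1$.

Given $W$, regard $H_b=W_b-\sum_j\phi_b(\tau_j)\gamma_j\gamma_j^T$ as a function of $\Gamma$. Because $\sum_b\phi_b=1$, the exponential factors in the joint density cancel, leaving
$$\pi_W(\Gamma)\propto\prod_b\det(H_b)^{\kappa/2}\,\mathbf 1\{H_b\succ0\}.$$
This density has compact support and a continuously differentiable square root. Its score is
$$\nabla_{\gamma_j}\log\pi_W=-\kappa\sum_b\phi_b(\tau_j)H_b^{-1}\gamma_j.$$

Define $\xi_{bij}=\gamma_i^TH_b^{-1}\gamma_j-z\mathbf 1\{i=j\}$. Expanding $W_bH_b^{-1}\gamma_j$ gives the exact identity
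$$H_b^{-1}\gamma_j=W_b^{-1}\Big[\big(1+z\phi_b(\tau_j)\big)\gamma_j+\sum_i\phi_b(\tau_i)\xi_{bij}\gamma_i\Big].$$
The first term in the bracket produces the score $-Q(\tau_j)\gamma_j$ of $N_W$. On $\mathcal A$, therefore,
$$\|\nabla_{\gamma_j}\log(\pi_W/N_W)\|\le2\sum_{b,i}|\xi_{bij}|\,\|\gamma_i\|.\tag{11}$$

We bound the right side under the unconditional law, where $H_b$ and $\Gamma$ are independent. For an independent standard Gaussian $\gamma$, the variable $\gamma^TH_b^{-1}\gamma$ is distributed as a ratio $\chi^2_p/\chi^2_{\kappa+2}$ of independent variables [16]. Its mean is $z$, and its centered $L^4$ norm is $O(\sqrt p/k+p/k^{3/2})=O(\sqrt p/k)$.

Polarizing with $(\gamma_i\pm\gamma_j)/\sqrt2$ gives the same bound for $\xi_{bij}$ when $i\ne j$. By the Cauchy–Schwarz inequality, the right side of (11) has $L^2$ norm $O(LJp/k)$.

By (7), the precision matrix of $N_W$ is at least $I/2$. The Gaussian logarithmic Sobolev inequality [17] then gives
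$$\mathrm{KL}(\pi_W\|N_W)\le\mathbb E_{\pi_W}\|\nabla\log(\pi_W/N_W)\|_F^2.$$
Summing over the $J+1$ rows and averaging over $W$ yields
$$\mathbb E[\mathbf 1_{\mathcal A}\mathrm{KL}(\pi_W\|N_W)]\lesssim L^2J^3p^2/k^2\le1/J.\qquad∎$$
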